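# A Single Short Proof for Two Families of Minimax Lower Bounds in Parameter Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Merhav (2024) derived two families of minimax lower bounds by different methods, one for convex symmetric loss functions and one for moments of the estimation error. We obtain both from a single inequality, proved by adding two tangent lines of the loss function. The first family corresponds to tangency at the midpoint of the two test points, and the second to tangency at an arbitrary point between them. The argument also gives Merhav's three-point bound, extends it to any number of points, and shows that one auxiliary parameter is redundant. The simplification concerns the two families together. For the first family alone, our proof has the same three steps as the known one, and we do not claim to shorten it.

## 1 Introduction

Lower bounds in parameter estimation are either Bayesian or non-Bayesian. Among the latter, minimax bounds have the merit of holding for all estimators, biased or not. The most elementary ones select a few test points in the parameter space and relate the estimation error to the difficulty of distinguishing between them.

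The main result of Merhav [1] consists of two families of such bounds. The first [1, Theorem 1] covers every convex symmetric loss. The second [1, Theorem 3] covers the loss $|\varepsilon|^t$, $t\ge1$, and is at least as tight for that loss. Each has an extension to more test points [1, Theorems 2 and 4].

The first family has a short proof. The second takes considerably more work in [1]: the weighted loss is minimized for each observation, the resulting ratio of densities is rewritten with a variational lemma, and a supremum is exchanged with an integral. This is carried out for $t=2$, and other exponents are said to be similar. The three-point bound requires another minimization and a further chain of inequalities between rational functions.

Our observation is that none of these calculations is needed. After the loss at each test point is divided by its slope, the two tangent lines have slopes $+1$ and $-1$, so the estimate cancels from their sum. This gives:

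(i) both families, by substitution in one formula;

(ii) the three-point bound and its extension to any number of points, by summation;

(iii) a two-point bound with no prior to optimize, which dominates both families.

The limit of this simplification should be stated plainly. The proof of [1, Theorem 1] already consists of only three inequalities: convexity, the replacement of two weighted densities by their minimum, and the comparison of an average with a maximum. We have not found a proof of that theorem alone with fewer steps. What we show is that the same three steps suffice for both families.

The ingredients have a long history. The reduction to binary testing is due to Ziv and Zakai [2] and Le Cam [3]. Integrating a pointwise inequality against the minimum of two densities is Le Cam's device (see Yu [4]), and it is how the first family is proved in [1]. Two-point inequalities of a different form, based on the $\chi^2$ divergence, were given by Brown and Low [5] and, for general losses, by Duchi and Ruan [6]. Balancing the slopes of two convex losses is familiar from the theory of surrogate losses in classification; see Bartlett, Jordan and McAuliffe [7] and, for unequal weights, Scott [8]. The separation of positive and negative errors in Section 4 is borrowed from the Chazan–Zakai–Ziv bound [9]. More recently, Merhav [10] extended some bounds of [1] to list estimators. Our contribution is the use of these ideas to unify, shorten and extend the derivations in [1].

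Section 2 fixes the notation and states the bounds to be proved. Section 3 proves both families and then treats vector parameters. Section 4 deals with three or more test points on the line.

## 2 Setting, Notation and the Bounds to Be Proved

Let $\{p(\cdot|\theta),\ \theta\in\Theta\}$, $\Theta\subseteq\mathbb R$, be densities of an observation vector $\boldsymbol X=(X_1,\ldots,X_n)$ with respect to a $\sigma$-finite measure, written $d\boldsymbol x$. No smoothness or common support is assumed. An estimator is a measurable real function $g_n[\boldsymbol x]$. We allow values outside $\Theta$, so our lower bounds also hold for $\Theta$-valued estimators.

The loss $\rho:\mathbb R\to[0,\infty)$ is convex, with $\rho(0)=0$. It need not be symmetric unless we say so. The risk and the minimax risk are

$$
R_n(\theta,g_n)=\boldsymbol E_\theta\{\rho(g_n[\boldsymbol X]-\theta)\},\qquad
R_n(\Theta)=\inf_{g_n}\sup_{\theta\in\Theta}R_n(\theta,g_n).
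$$

For test points $\theta_0,\theta_1\in\Theta$ and weights $a,b\ge0$, put

$$
W(a,b;\theta_0,\theta_1)=\int\min\{a\,p(\boldsymbol x|\theta_0),\ b\,p(\boldsymbol x|\theta_1)\}\,d\boldsymbol x .
$$

We write $W(a,b)$ when the test points are clear. Note that $W(ka,kb)=kW(a,b)$ for $k\ge0$. The error probability of the optimal test with priors $q$ and $1-q$ is $P_{\rm e}(q,\theta_0,\theta_1)=W(q,1-q)$. Hence $W(a,b)=(a+b)P_{\rm e}\big(\frac a{a+b},\theta_0,\theta_1\big)$ when $a+b>0$.

In this notation, the two families read as follows, for all $\theta_0,\theta_1\in\Theta$ and $q,\lambda\in[0,1]$. Our $\lambda$ is called $r$ in [1].

**(A)** [1, Theorem 1]. If $\rho$ is symmetric, then

$$
R_n(\Theta)\ge 2\rho\Big(\frac{\theta_1-\theta_0}{2}\Big)P_{\rm e}(q,\theta_0,\theta_1).
$$

**(B)** [1, Theorem 3]. If $\rho(\varepsilon)=|\varepsilon|^t$ with $t\ge1$, then

$$
R_n(\Theta)\ge|\theta_1-\theta_0|^t\,W\big((1-\lambda)^{t-1}q,\ \lambda^{t-1}(1-q)\big).
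$$

The theorems in [1] are the suprema of these bounds over the auxiliary parameters.

For a normalizing sequence $\zeta_n\to\infty$, the local asymptotic minimax risk is

$$
r(\theta)=\lim_{\delta\downarrow0}\liminf_{n\to\infty}\zeta_nR_n\big(\Theta\cap[\theta-\delta,\theta+\delta]\big).
$$

Since $\Theta$ is arbitrary, every bound below yields a bound on $r(\theta)$ when the test points are made to approach $\theta$.

The only outside facts used in the proofs are elementary properties of a finite convex function: continuity, Jensen's inequality, and the existence of a supporting line at every point.

## 3 Lower Bounds for Convex Loss Functions

Fix test points $\theta_0<\theta_1$ and a point $\mu\in(\theta_0,\theta_1)$ at which both losses

$$
\rho_0=\rho(\mu-\theta_0),\qquad \rho_1=\rho(\mu-\theta_1)
$$

are positive. Let $s_0$ and $-s_1$ be the slopes of supporting lines of $\rho$ at $\mu-\theta_0$ and $\mu-\theta_1$, respectively. Both lines are at most $\rho(0)=0$ at the origin, so $s_0,s_1>0$. Put

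$$
c=\frac{\rho_0}{s_0}+\frac{\rho_1}{s_1}.
$$

**Theorem 1.** For every $q\in[0,1]$,

$$
R_n(\Theta)\ge c\,W\big(s_0q,\ s_1(1-q)\big).\tag{1}
$$

*Proof of Theorem 1.* The two supporting lines give, for every real $\vartheta$,

$$
\frac{\rho(\vartheta-\theta_0)}{s_0}\ge\frac{\rho_0}{s_0}+(\vartheta-\mu),\qquad
\frac{\rho(\vartheta-\theta_1)}{s_1}\ge\frac{\rho_1}{s_1}-(\vartheta-\mu).\tag{2}
$$

The right-hand sides add up to $c$. Take $\vartheta=g_n[\boldsymbol x]$ and integrate against $f=\min\{s_0q\,p(\cdot|\theta_0),\ s_1(1-q)\,p(\cdot|\theta_1)\}$:

$$
\begin{aligned}
c\int f\,d\boldsymbol x
&\le\int\Big[\frac f{s_0}\,\rho(g_n-\theta_0)+\frac f{s_1}\,\rho(g_n-\theta_1)\Big]d\boldsymbol x\\
&\le qR_n(\theta_0,g_n)+(1-q)R_n(\theta_1,g_n)\ \le\ \sup_{\theta\in\Theta}R_n(\theta,g_n).
\end{aligned}\tag{3}
$$

This holds for every $g_n$. ∎

**Corollary 1.** The bounds (A) and (B) hold.

*Proof of Corollary 1.* Both bounds vanish if $\theta_0=\theta_1$. Both are unchanged when the test points are swapped and $(q,\lambda)$ is replaced by $(1-q,1-\lambda)$. So let $\Delta=\theta_1-\theta_0>0$.

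For (A), we may assume $\rho(\Delta/2)>0$. Let $\mu$ be the midpoint. By symmetry we may take $s_0=s_1=s$. Then $c=2\rho(\Delta/2)/s$, and (1) is (A).

For (B), let $\mu=\theta_0+(1-\lambda)\Delta$ with $0<\lambda<1$. Then

$$
s_0=t[(1-\lambda)\Delta]^{t-1},\qquad s_1=t[\lambda\Delta]^{t-1},\qquad c=\Delta/t,\tag{4}
$$

and (1) is (B). The endpoints $\lambda\in\{0,1\}$ add nothing, because the bound vanishes there if $t>1$ and does not depend on $\lambda$ if $t=1$. ∎

Both families are now proved. We add two comments.

1. In [1], the parameter $\lambda$ enters through the variational lemma. Here it is simply the position of the point of tangency. Moving that point away from the midpoint is possible for every convex loss, and not only for moments.

2. The local version [1, Corollary 1] follows from (A) as it does there. Take the test points $\theta$ and $\theta+2s\xi_n$ with $\xi_n\to0$, maximize over $q$, divide by $\rho(\xi_n)$, and pass to the limit.

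### 3.1 Eliminating the Prior

The optimization over $q$ can be done once for all models.

**Corollary 2.** For $\theta_0<\theta_1$,

$$
R_n(\Theta)\ge\sup_{\theta_0<\mu<\theta_1}\int\min\big\{\rho(\mu-\theta_0)\,p(\boldsymbol x|\theta_0),\ \rho(\mu-\theta_1)\,p(\boldsymbol x|\theta_1)\big\}\,d\boldsymbol x .\tag{5}
$$

Moreover, (5) is at least as tight as every instance of (1) with the same test points, and hence as (A) and (B).

*Proof of Corollary 2.* If $\rho_0\rho_1=0$, the integral is zero. Otherwise, the choice $q=\rho_0/(cs_0)$ gives $1-q=\rho_1/(cs_1)$, and the right-hand side of (1) becomes $W(\rho_0,\rho_1)$. This proves (5).

Next, any nonzero instance of (1) has the form $W(w_0,w_1)$ with $w_0,w_1>0$ and $w_0/s_0+w_1/s_1=c$. The continuous function $w_1\rho(\vartheta-\theta_0)-w_0\rho(\vartheta-\theta_1)$ is negative at $\theta_0$ and positive at $\theta_1$. So at some intermediate point $\mu'$ we have $\rho(\mu'-\theta_i)=kw_i$ for $i=0,1$, with a common factor $k$. Adding the inequalities (2) at $\vartheta=\mu'$ gives $kc\ge c$. The integral in (5) at $\mu'$ is therefore $kW(w_0,w_1)\ge W(w_0,w_1)$. ∎

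For moments, the above choice of the prior is $q=1-\lambda$. Thus the two-dimensional search over $(q,\lambda)$ in (B) can be restricted to this line without loss.

**Example 1.** Let $X_1,\ldots,X_n$ be i.i.d. and uniform on $[0,\theta]$. For $0<\theta_0<\theta_1$, put $\alpha=(\theta_0/\theta_1)^n$. Then $W(a,b)=\min\{a,\alpha b\}$. For $\rho(\varepsilon)=|\varepsilon|^t$, choose $\mu$ so that $\rho(\mu-\theta_0)=\alpha\rho(\mu-\theta_1)$. Then (5) gives

$$
R_n(\Theta)\ge\frac{\alpha(\theta_1-\theta_0)^t}{(1+\alpha^{1/t})^t}.
$$

Consider the estimator that returns $\mu$ when $\max_iX_i\le\theta_0$, and $\theta_1$ otherwise. It has exactly this risk at both test points. So the bound is attained when $\Theta=\{\theta_0,\theta_1\}$.

### 3.2 Vector Parameters

For completeness we include [1, Theorem 2], together with its proof from [1]. Here $\Theta\subseteq\mathbb R^d$, and $\rho:\mathbb R^d\to[0,\infty)$ is convex and symmetric.

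**Theorem 2 (Merhav).** Let $T_0,\ldots,T_{m-1}$ be linear maps with $\sum_iT_i=0$ and $\rho(T_i\varepsilon)=\rho(\varepsilon)$ for all $i$ and $\varepsilon$. For any $\theta_0,\ldots,\theta_{m-1}\in\Theta$ and any probability vector $(q_0,\ldots,q_{m-1})$,

$$
R_n(\Theta)\ge m\,\rho\Big(\frac1m\sum_iT_i\theta_i\Big)\int\min_i\,q_ip(\boldsymbol x|\theta_i)\,d\boldsymbol x .
$$

*Proof of Theorem 2.* By invariance and convexity,

$$
\sum_i\rho(\vartheta-\theta_i)=\sum_i\rho\big(T_i(\theta_i-\vartheta)\big)\ge m\,\rho\Big(\frac1m\sum_iT_i\theta_i\Big).
$$

Take $\vartheta=g_n[\boldsymbol x]$ and integrate against $\min_iq_ip(\cdot|\theta_i)$. As in (3), the left-hand side integrates to at most $\sum_iq_iR_n(\theta_i,g_n)\le\sup_\theta R_n(\theta,g_n)$. ∎

This covers radial losses with unitary $T_i$. With $T_0=I$ and $T_1=-I$, it also gives (A) for vector parameters.

The paragraph preceding [1, Theorem 2] also admits nonlinear norm-preserving maps, but the bound can fail for those. Take one observation from $\mathcal N(\theta,1)$ with quadratic loss, so that $R_1(\mathbb R)\le1$. Let $T_0(\theta)=\theta$ for $|\theta|\le10$, let $T_0(\theta)=-\theta$ otherwise, and let $T_1=-T_0$. With equal priors on $10$ and $11$, the claimed bound would be $2(21/2)^2Q(1/2)\approx68$, where $Q$ is the standard Gaussian tail function.

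## 4 Bounds Based on Three or More Test Points

We return to a scalar parameter. The first inequality in (2) concerns only overestimation of $\theta_0$, and the second only underestimation of $\theta_1$. A test point can therefore be paired with both of its neighbors without its risk being counted twice.

Let $\theta_0<\cdots<\theta_{m-1}$ be points of $\Theta$. For each pair $(\theta_{j-1},\theta_j)$, choose a point of tangency as in Section 3, and denote the resulting constants by $c_j$, $s_{0j}$ and $s_{1j}$.

**Theorem 3.** For every probability vector $(q_0,\ldots,q_{m-1})$,

$$
R_n(\Theta)\ge\sum_{j=1}^{m-1}c_j\,W\big(s_{0j}q_{j-1},\ s_{1j}q_j;\ \theta_{j-1},\theta_j\big).\tag{6}
$$

*Proof of Theorem 3.* Write $\rho=\rho^++\rho^-$, where $\rho^{\pm}(\varepsilon)=\rho(\varepsilon)1\{\pm\varepsilon>0\}$. Let $R_n^\pm$ be the corresponding risks.

The first line in (2) is increasing and is nonpositive at $\vartheta=\theta_0$. It is therefore nonpositive for all $\vartheta\le\theta_0$, and the first inequality remains true with $\rho^+$ in place of $\rho$. Likewise, the second remains true with $\rho^-$. The first two steps of (3), applied to the $j$th pair with weights $q_{j-1}$ and $q_j$, now give

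$$
c_j\,W\big(s_{0j}q_{j-1},\ s_{1j}q_j;\ \theta_{j-1},\theta_j\big)\le q_{j-1}R_n^+(\theta_{j-1},g_n)+q_jR_n^-(\theta_j,g_n).
$$

Sum over $j$. Each one-sided risk occurs at most once, so the total is at most $\sum_jq_jR_n(\theta_j,g_n)\le\sup_\theta R_n(\theta,g_n)$. ∎

Substituting (4) in (6) gives the following.

**Corollary 3.** For $\rho(\varepsilon)=|\varepsilon|^t$, $t\ge1$, and $\lambda_1,\ldots,\lambda_{m-1}\in(0,1)$,

$$
R_n(\Theta)\ge\sum_{j=1}^{m-1}(\theta_j-\theta_{j-1})^t\,W\big((1-\lambda_j)^{t-1}q_{j-1},\ \lambda_j^{t-1}q_j;\ \theta_{j-1},\theta_j\big).\tag{7}
$$

In particular, take $t=2$, the three points $\theta-\Delta,\ \theta,\ \theta+\Delta$, and $(\lambda_1,\lambda_2)=(u,1-v)$. Then (7) becomes

$$
R_n(\Theta)\ge\Delta^2\Big[W\big((1-u)q_0,\ uq_1;\ \theta-\Delta,\theta\big)+W\big(vq_1,\ (1-v)q_2;\ \theta,\theta+\Delta\big)\Big],
$$

which is [1, Theorem 4]. If $u$ or $v$ equals $0$ or $1$, the corresponding term vanishes, so these values are covered too.

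Additional test points improve the constants of [1] for the mean square error. In both examples below, $\theta$ is an interior point of $\Theta$ and $q_j=1/m$. We let $n\to\infty$ first and then $m\to\infty$.

**Example 2.** Let the $X_i$ be i.i.d. $\mathcal N(\theta,\sigma^2)$. Take $\theta_j=\theta+2js\sigma/\sqrt n$ with $s>0$, and $\lambda_j=1/2$. Each term of (7) equals $4s^2\sigma^2Q(s)/(mn)$. With $\zeta_n=n$ and $s=1.19$,

$$
r(\theta)\ge4s^2Q(s)\,\sigma^2>0.662\,\sigma^2 .
$$

The three-point bound in [1] gives $0.4549\,\sigma^2$. The exact value is known to be $\sigma^2$.

**Example 3.** In the model of Example 1, take $\theta_j=\theta(1+s/n)^j$ with $s>0$. Then $\alpha=(1+s/n)^{-n}\to e^{-s}$ for each neighboring pair. With $\lambda_j=1/(1+\alpha)$, each term of (7) is at least

$$
\Big(\frac{\theta s}{n}\Big)^2\frac{\alpha}{m(1+\alpha)}.
$$

With $\zeta_n=n^2$ and $s=2.2$,

$$
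r(\theta)\ge\frac{s^2\theta^2}{1+e^s}>0.482\,\theta^2 .
$$

The best value obtained in [1] for this model is $0.4624\,\theta^2$.
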